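# Differentiating the two-step quantile regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantile regression with generated variables, the effect of the first step is measured by the derivative of the population coefficient with respect to the first step parameter. We ask what the derivative of the *estimator* estimates. At a single quantile level it exists, but is in general inconsistent. After averaging the estimator over a window of levels of width $h$, the derivative is consistent at rate $(nh)^{-1/2}$ up to logarithms. For a fixed window this is nearly root-$n$. The same holds for derivatives with respect to observation weights. Two-step standard errors can therefore be computed by exact differentiation, without density estimation or resampling. The main ingredient is a new property of the quantile regression process: its jumps estimate the whole inverse Hessian.

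## 1 Introduction

For a smooth two-step estimator, the effect of the first step is found by a Taylor expansion (Murphy and Topel, 1985). Chen, Galvao and Song (2021) take this route for quantile regression (QR) with generated regressors. Bhattacharya (2020) objects that the QR estimator is hard to differentiate, since its objective is not smooth. That paper derives the limit law of the generated quantile regression (GQR) estimator from a uniform Bahadur expansion, which requires differentiating only the population coefficient. The resulting variance involves two density-weighted matrices, $H(\tau)$ and $D(\tau)$.

Such matrices are usually estimated with kernels (Powell, 1991), difference quotients (Hendricks and Koenker, 1992; Hong, Mahajan and Nekipelov, 2015) or resampling (Zhu, 2018). Each method looks across many linear pieces of the sample objective. Yet the estimator is piecewise smooth in the first step parameter, and its exact derivative can be read off the parametric simplex algorithm of Koenker and d'Orey (1987). Whether this derivative estimates anything seems not to have been asked.

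Without regressors the picture is known. The derivative of a sample quantile is asymptotically unbiased but inconsistent (Hong, 2009). Averages of spacings estimate the reciprocal density (Siddiqui, 1960), and smooth averages of order statistics can be jackknifed (Parr and Schucany, 1982). With regressors, the closest result is that of Knight (2008), who finds the limit law of the covariates interpolated by the fit at one level. Regressions on points drawn with squared-determinant weights are known to be unbiased (Dereziński, Warmuth and Hsu, 2022). Neither result controls the dependence across levels. The approximations of the QR process in Gutenbrunner and Jurečková (1992) and Portnoy (2012) do not resolve its individual jumps.

This paper shows that differentiation works once the estimator is averaged over levels. Let $\Delta_j$ be the jump of the fitted coefficient at the breakpoint $\tau_j$, and let $\bar X$ be the mean regressor. For a fixed weight $w$ of bounded variation we prove
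$$
\sum_j w(\tau_j)\,\frac{\Delta_j\Delta_j'}{\bar X'\Delta_j}=\int w(\tau)H(\tau)^{-1}d\tau+O_{\mathbb P}\Big(\frac{\log^\kappa n}{\sqrt n}\Big).
$$
This appears to be new even for ordinary QR. A companion result gives the first step correction. Together they yield a variance estimator that, for a fixed $w$, has no tuning parameter.

Section 2 computes the derivatives. Section 3 states the asymptotic results, and Section 4 applies them to examples. Section 5 concludes. The longer proofs are in two appendices.

## 2 Derivatives of the GQR estimator

Each observation $\xi_i$ generates a dependent variable $Y_i(\theta)$ and regressors $X_i(\theta)=(1,\widetilde X_i(\theta)')'\in\mathbb R^p$, where $p\ge2$ and $\theta\in\mathbb R^k$. Given observation weights $\omega_i$ and a weight function $w$ on levels, define
$$
\widehat\beta(\tau;\theta,\omega)=\arg\min_b\sum_{i=1}^n\omega_i\,\rho_\tau\big(Y_i(\theta)-X_i(\theta)'b\big),\qquad
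T_n(\theta,\omega)=\int w(\tau)\widehat\beta(\tau;\theta,\omega)\,d\tau, \tag{2.1}
$$
with $\rho_\tau(u)=(\tau-\mathbb I(u<0))u$. The GQR estimator sets $\omega_i=1$ and takes $\theta$ to be a first step estimate $\widehat\theta$ of $\theta_0$. The averages $T_n$ include the regression trimmed means of Koenker and Portnoy (1987). All derivatives below are taken at $\omega_i=1$.

A vector $b$ solves the minimisation in (2.1) if and only if
$$
\sum_i\omega_i\,(a_i(\tau)-\tau)X_i=0 \tag{2.2}
$$
for some $a_i(\tau)\in[0,1]$ that equal one when $Y_i<X_i'b$ and zero when $Y_i>X_i'b$.

Call the process *regular* on a compact interval of levels if it has finitely many breakpoints $\tau_j$, all interior, and the following holds.

- Between breakpoints the solution is unique. It interpolates exactly $p$ observations, the basis $J=J(\tau)$. Their regressor matrix $X_J$ is nonsingular, and $0<a_i<1$ for $i\in J$.
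- At a breakpoint one member of the basis is replaced, and the other $p-1$ keep $0<a_i<1$. The jump $\Delta_j$ of the solution satisfies $\bar X'\Delta_j>0$.

For a regular process, small changes of $(\theta,\omega)$ leave the sequence of bases unchanged. By the Implicit Function Theorem, the solutions and breakpoints move smoothly.

Write $\dot X_i$ ($p\times k$) and $\dot Y_i$ ($1\times k$) for derivatives in $\theta$. The derivative of the residual at a coefficient $b$ is $W_i=\dot Y_i-b'\dot X_i$. Differentiating $Y_J=X_Jb$ gives, between breakpoints,
$$
\widehat G(\tau):=\partial_\theta\widehat\beta(\tau;\theta)=X_J^{-1}W_J. \tag{2.3}
$$

Next differentiate (2.2) at a breakpoint and multiply by $\Delta_j'$. This removes the derivatives of the $p-1$ fractional $a_i$, whose regressors are orthogonal to $\Delta_j$. Hence
$$
\partial_\theta\tau_j=-\frac{\Delta_j'\widehat D_2(\tau_j)}{\bar X'\Delta_j},\qquad
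n\,\partial_{\omega_i}\tau_j=-\frac{\Delta_j'X_i\,(\tau_j-a_i(\tau_j))}{\bar X'\Delta_j},
$$
where $\widehat D_2(\tau)=n^{-1}\sum_i(\tau-a_i(\tau))\dot X_i$. Define the positive semidefinite matrix measure
$$
\widehat M(A)=\sum_{j:\,\tau_j\in A}\frac{\Delta_j\Delta_j'}{\bar X'\Delta_j}. \tag{2.4}
$$
Moving $\tau_j$ by $d\tau$ changes $T_n$ by $-w(\tau_j)\Delta_j\,d\tau$. So, if $w$ is continuous at the breakpoints,
$$
\partial_\theta T_n=\int w(\tau)\widehat G(\tau)\,d\tau+\int w(\tau)\,\widehat M(d\tau)\,\widehat D_2(\tau), \tag{2.5}
$$
$$
n\,\partial_{\omega_i}T_n=\int w(\tau)\,\widehat M(d\tau)\,X_i\,(\tau-a_i(\tau)). \tag{2.6}
$$

Let $\widehat\psi_i$ estimate the influence function of the first step. The variance estimator we study is
$$
\widehat V=\frac1n\sum_{i=1}^n\widehat I_i\widehat I_i',\qquad \widehat I_i=n\,\partial_{\omega_i}T_n+(\partial_\theta T_n)\,\widehat\psi_i. \tag{2.7}
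$$
This is the infinitesimal jackknife of Jaeckel (1972), with the first step included by the chain rule. It requires one computation of the QR process.

### 2.1 Motivating examples

Two examples of Bhattacharya (2020) illustrate the two terms of (2.5).

**Constant slope.** Here $Y=\beta_0(U)+\beta_1X_1+\beta_2(U)X_2$, with $U$ uniform and independent of the covariates. The first step is least squares. The second regresses $Y-\widehat\beta_1X_1$ on $(1,X_2)$. Since $\dot X=0$, the breakpoints do not move and only the first term of (2.5) is present.

**Control variable.** An endogenous regressor $X_1$ is regressed on instruments $Z$, and the residual $X_1-Z'\theta$ becomes the last regressor of the second step. Now the breakpoints move with $\theta$, and both terms are present.

## 3 Asymptotic analysis

Fix levels $0<\tau^-<\underline\tau<\overline\tau<\tau^+<1$ and a ball $\Theta$ centred at $\theta_0$. In population quantities, an omitted argument $\theta$ means $\theta_0$. The letters $c,C$ denote positive constants.

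**Assumption 1 (Model).** *The $\xi_i$ are i.i.d. On $\Theta$, the functions $X$, $\dot X$ and $\dot Y$ are bounded and Lipschitz in $\theta$, uniformly in $\xi$. For $\tau\in[\tau^-,\tau^+]$, the equation $\mathbb E[X\{\mathbb I(Y\le X'b)-\tau\}]=0$ has a continuously differentiable solution $\beta(\tau)$, whose derivative satisfies $X'\beta^{(1)}(\tau)\ge c$ almost surely.*

Let $f(y|x,\theta)$ be the density of $Y(\theta)$ given $X(\theta)=x$. Observations on the plane $y=x'b$ have the intensity
$$
\Lambda_{b,\theta}(A)=\mathbb E\Big[f(X'b|X,\theta)\,\mathbb P\big((X,W)\in A\mid X,\ Y=X'b\big)\Big],
$$
with all variables evaluated at $\theta$. Put $H(b,\theta)=\int xx'\,d\Lambda_{b,\theta}$ and $D_1(b,\theta)=\int xW\,d\Lambda_{b,\theta}$.

**Assumption 2 (Smoothness).** *For $\theta\in\Theta$:*

*(i) $\widetilde X(\theta)$ has a density that is at most $C$ everywhere and at least $c$ on a fixed cube.*

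*(ii) $f\le C$. There is a bounded open set $\mathcal N\supset\beta([\tau^-,\tau^+])$ such that $f(x'b|x,\theta)\ge c$ for $b\in\mathcal N$ and $x$ in the support of $X(\theta)$.*

*(iii) On $\mathcal N\times\Theta$, the measure $\Lambda_{b,\theta}$ is weakly continuous, and $H$ and $D_1$ are Lipschitz.*

If the linear quantile model is correct, then $X'\beta^{(1)}=1/f$ and the inequality in Assumption 1 is automatic. Misspecification is allowed, provided the population planes do not cross.

Write $\Lambda_\tau$, $H(\tau)$ and $D_1(\tau)$ for the values at $(\beta(\tau),\theta_0)$, and set
$$
D_2(\tau)=\mathbb E\big[\{\tau-\mathbb I(Y\le X'\beta(\tau))\}\dot X\big],\qquad D=D_1+D_2.
$$
This splits the matrix $D$ of Bhattacharya (2020) by the product rule. The derivative of the population coefficient in $\theta$ is $H^{-1}D$. If $\psi$ is the influence function of the first step, Propositions 1 and 2 of that paper give the GQR influence function, uniformly in $\tau$, as
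$$
I_i(\tau)=H(\tau)^{-1}\big[X_i\{\tau-\mathbb I(Y_i\le X_i'\beta(\tau))\}+D(\tau)\psi_i\big].
$$
The target of (2.7) is therefore $V(w)=\mathrm{Var}\big(\int w(\tau)I_i(\tau)d\tau\big)$.

Sample derivatives can be very large at exceptional values of $\theta$. The point $\widetilde\theta$ at which they are evaluated must not single out such values. Call an observation *upper* if $Y>X'\beta(\tau^+)$, and *lower* otherwise. Let
$$
\zeta_n=\sqrt n\Big(\widetilde\theta-\theta_0,\ \ \frac1n\sum_i\widetilde X_i(\widetilde\theta)-\mathbb E\widetilde X\Big).
$$

**Assumption 3 (First step).**

*(i) $\sqrt n(\widehat\theta-\theta_0)=n^{-1/2}\sum_i\psi_i+o_{\mathbb P}(1)$, where $\psi_i=\psi(\xi_i)$ has mean zero and a finite fourth moment. The function $\psi$ is bounded on $\{Y=X'b\text{ for some }b\in\mathcal N\}$, and $n^{-1}\sum_i\|\widehat\psi_i-\psi_i\|^2=O_{\mathbb P}(1/n)$.*

*(ii) $\zeta_n=O_{\mathbb P}(1)$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that, for all Borel sets $A$,*
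$$
\mathbb P(\zeta_n\in A,\ \Omega_n\mid\text{lower observations})\le C\,\mathrm{Leb}(A).
$$

Part (ii) holds with $\widetilde\theta=\widehat\theta$ for nondegenerate smooth first steps, and it can be arranged for every first step.

**Proposition 1.** *Under Assumptions 1, 2 and 3(i), Assumption 3(ii) holds in each of the following cases.*

*(a) $\widetilde\theta=\widehat\theta$ solves $\sum_i\varphi(\xi_i,\theta)=0$, where $\varphi\in\mathbb R^k$ is Lipschitz in $\theta$ with an integrable constant. Moreover, on some ball of upper values: the vector $\xi$ has a positive continuous density; $\varphi$ and $\widetilde X$ are continuously differentiable in $(\xi,\theta)$; and the constant function and the components of $\varphi$ and $\widetilde X$ at $\theta_0$ are linearly independent.*

*(b) $\widetilde\theta=\widehat\theta+n^{-1/2}e$, where $e$ is an independent standard normal vector. This includes the case $k=0$ with no first step.*

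In case (b), the perturbed value is used only for standard errors. From now on, all sample quantities are computed at $\widetilde\theta$.

We first consider a single level. Draw the $p$ rows of a pair of matrices $(\mathbf X,\mathbf W)$ from the probability measure
$$
\frac{(\det\mathbf X)^2}{p!\,\det H(\tau)}\,d\Lambda_\tau^{\otimes p},
$$
and put $G_\tau=\mathbf X^{-1}\mathbf W$. Compare Knight (2008) for the law of the basis without a first step.

**Proposition 2.** *Let Assumptions 1–3 hold and fix $\tau\in[\underline\tau,\overline\tau]$. With probability tending to one, $\widehat G(\tau)$ exists. Its laws are tight, and every limit law is absolutely continuous with respect to the law of $G_\tau$. In particular, if $G_\tau$ has no atoms, $\widehat G(\tau)$ does not converge in probability to any constant. Moreover, $\mathbb EG_\tau=H(\tau)^{-1}D_1(\tau)$.*

**Proofs of Propositions 1 and 2:** see Appendix 1.

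**Heuristics.** Jumps of the QR process have size about $1/n$, far below the Bahadur remainder $n^{-3/4}$, so linearisation says nothing about them. We use a Markov property instead. As $\tau$ increases, the fitted plane sweeps upward through the data. Observations that it has not reached affect it only through $\widetilde\theta$ and $\bar X$. After the plane passes $\ell$ new observations, their regressors have shifted (2.2) by a random vector whose density is smooth on the scale $\sqrt\ell$. A candidate basis or jump is then selected with probability nearly proportional to a determinant, and Cauchy–Binet identities turn these determinants into $H^{-1}D_1$ and $H^{-1}$. The error is of order $\ell^{-1/2}$, which is just small enough for a square-root rate up to logarithms.

**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $\kappa\ge1$, depending only on $p$, with the following property. Let $(s,s+h]\subset[\underline\tau,\overline\tau]$ be any deterministic sequence of intervals with $nh\ge1$. With probability tending to one, the process is regular on $[\underline\tau,\overline\tau]$, stays within $C\sqrt{\log n/n}$ of $\beta(\cdot)$ there, and satisfies*
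$$
\sup_{s<t\le s+h}\left\{\Big\|\widehat M((s,t])-\int_s^tH^{-1}d\tau\Big\|+\Big\|\int_s^t\big(\widehat G-H^{-1}D_1\big)d\tau\Big\|\right\}\le\log^\kappa n\,\sqrt{\frac hn}. \tag{3.1}
$$
*On the same event, the breakpoints can be taken to avoid any given countable set of levels.*

**Proof of Theorem 1:** see Appendix 1.

**Theorem 2.** *In the setting of Theorem 1, let $w=w_n$ vanish outside $(s,s+h]$, with supremum norm and total variation at most $C/h$. Suppose that $r_n=\log^\kappa n/\sqrt{nh}\to0$. Then, with probability tending to one, $T_n$ is differentiable at $(\widetilde\theta,1)$, and*
$$
\partial_\theta T_n=\int w(\tau)H(\tau)^{-1}D(\tau)\,d\tau+O_{\mathbb P}(r_n),\qquad \widehat V=V(w)+O_{\mathbb P}(r_n).
$$

**Proof of Theorem 2.** The function $w$ has countably many discontinuities. Theorem 1 therefore gives differentiability and (2.5)–(2.6). By (3.1) and integration by parts,
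$$
\Big\|\int\widehat M(d\tau)\,\phi(\tau)-\int H^{-1}\phi\,d\tau\Big\|\le Cr_n \tag{3.2}
$$
simultaneously for all $\phi$ that vanish outside the window and have supremum and variation $O(1/h)$. In the same way $\int w(\widehat G-H^{-1}D_1)\,d\tau=O_{\mathbb P}(r_n)$. Since $\widehat M$ is positive semidefinite, (3.1) also gives
$$
\int|w|\,\|\widehat M(d\tau)\|\le\frac Ch\,\mathrm{tr}\,\widehat M((s,s+h])=O_{\mathbb P}(1). \tag{3.3}
$$

Let $\delta_n=\sqrt{\log n/n}$, which is $O(r_n)$. Put $e_i(\tau)=Y_i(\theta_0)-X_i(\theta_0)'\beta(\tau)$ and $a_i^0(\tau)=\mathbb I(e_i(\tau)\le0)$. With probability tending to one, $a_i(\tau)=a_i^0(\tau)$ unless $|e_i(\tau)|\le C\delta_n$. These slabs form a VC class and have probability $O(\delta_n)$, and $\psi$ is bounded on them. Hence
$$
\sup_\tau\frac1n\sum_i(1+\|\psi_i\|)\,|a_i(\tau)-a_i^0(\tau)|=O_{\mathbb P}(\delta_n). \tag{3.4}
$$
Since $\dot X$ is bounded and Lipschitz, it follows that $\sup_\tau\|\widehat D_2-D_2\|=O_{\mathbb P}(\delta_n)$. The function $D_2$ is Lipschitz. The first claim now follows from (2.5), (3.3), and (3.2) with $\phi=wD_2$.

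For the second claim, replace $a_i$ by $a_i^0$ in (2.6), and call the error $d_i$. By (3.3) and (3.4),
$$
\max_i\|d_i\|=O_{\mathbb P}(1),\qquad \frac1n\sum_i(1+\|\psi_i\|)\|d_i\|=O_{\mathbb P}(\delta_n).
$$
Each $a_i^0$ is monotone, so (3.2) applies to $\phi=wX_i(\tau-a_i^0)$ for all $i$ at once. Write $I_i=\int wI_i(\tau)d\tau$. The first claim and Assumption 3(i) then give
$$
\frac1n\sum_i\|\widehat I_i-I_i-d_i\|^2=O_{\mathbb P}(r_n^2).
$$
As $\|I_i\|\le C(1+\|\psi_i\|)$, we obtain $\widehat V=n^{-1}\sum_iI_iI_i'+O_{\mathbb P}(r_n)$. Chebyshev's inequality completes the proof. $\square$

**Remark 1.** For fixed $w$ the rate is $n^{-1/2}\log^\kappa n$. If $w$ is a probability kernel around $\tau$, then $V(w)=\mathrm{Var}(I_i(\tau))+O(h)$. Thus $\widehat V$ also estimates the variance of the unsmoothed GQR estimator, provided $h\to0$ and $nh/\log^{2\kappa}n\to\infty$. A window covering a polylogarithmic number of ranks is enough to remove the inconsistency in Proposition 2.

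**Remark 2.** In the direction $\bar X$ the sums telescope. Indeed $\widehat M((s,t])\bar X=\widehat\beta(t)-\widehat\beta(s)$. Also, (2.2) gives $\bar X'\widehat G=n^{-1}\sum_i(da_i/d\tau)W_i$. When $\dot X=0$, this integrates to a regression rank score statistic (Gutenbrunner and Jurečková, 1992). The new content of Theorem 1 lies in the other $p-1$ directions.

**Remark 3.** For $h\ge n^{-1/3}$, no estimator of $\int wH^{-1}$ has a uniformly better rate than $(nh)^{-1/2}$. Let $w=K((\cdot-\tau)/h)/h$. Take $Y$ independent of $X$, with density either $1$ or $1+\delta g((y-\tau)/h)$ on $[0,1]$. Here $g$ is smooth with compact support, $\int g=0$, $\int Kg\ne0$ and $\delta=(nh)^{-1/2}$. These densities are uniformly Lipschitz. Their $\chi^2$ distance is $O(1/n)$, so the samples are contiguous. Their values of $\int wH^{-1}$ differ by a quantity of exact order $\delta$.

## 4 Examples revisited

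### 4.1 Constant slope

In the simulation design of Bhattacharya (2020), $Y=e^U+X_1+2U^2X_2$, with $X_1$ and $X_2$ independent and uniform on $[1,5]$ and $[3,10]$. Assumptions 1 and 2 hold. The least squares estimating functions are $(1,X_1,X_2)'$ times the residual. They are linearly independent of $1$ and $X_2$, so Proposition 1(a) applies.

The residual derivative in $\beta_1$ is $W=-X_1$, and the population derivative is $(-3,0)'$ at every level. The sample derivative of the slope is $-(X_{1i}-X_{1j})/(X_{2i}-X_{2j})$, where $\{i,j\}$ is the basis. The law of $G_\tau$ has no atoms. At a single level, differentiation therefore attributes a random first step effect to a slope that asymptotically has none. After averaging over a fixed window, Theorem 2 recovers $(-3,0)'$ at nearly the root-$n$ rate.

### 4.2 Control variable

Here $W=b_pZ'$, where $b_p$ is the coefficient of the control variable. The only nonzero row of $D_2$ is the last, which equals $-\mathbb E[\{\tau-\mathbb I(Y\le X'\beta(\tau))\}Z']$.

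A quantile restriction conditional only on the second step regressors does not force this row to vanish. When it does not vanish, even $\mathbb EG_\tau$ differs from the population derivative. The missing part $H^{-1}D_2$ is supplied by the motion of the breakpoints in (2.5).

If the first step contains an intercept, the fitted control variable has sample mean exactly zero. Proposition 1(a) then does not apply, and (b) should be used.

## 5 Conclusion

The derivative of the GQR estimator is in general inconsistent at one level. After averaging over levels, it is consistent at a square-root rate up to logarithms. The jumps of the fitted process estimate $H^{-1}$, and exact differentiation gives two-step standard errors.

The results require continuously distributed regressors, and they are not claimed uniformly in $\theta$. We have not determined the best power of the logarithm or studied finite-sample performance.

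## Appendix 1. Proof section

**Notations.** Let $\lambda=\log n$, $q=p-1$ and $\mu=\mathbb EX$, and write $x=(1,z')'$. The symbol $L$ denotes a constant times a power of $\lambda$, with exponent depending only on $p$. It may change from line to line. The norm in $L^2(\mathbb P)$ is $\|\cdot\|_2$.

For $q$ regressors, define the cofactor vector $v$ by $v'e=\det(e,x_1,\dots,x_q)$ for all $e$. For $\Lambda=\Lambda_{b,\theta}$, the Cauchy–Binet formula and Cramer's rule give
$$
\begin{aligned}
\frac1{p!}\int(\det\mathbf X)^2\,d\Lambda^{\otimes p}&=\det H,\\
\frac1{p!}\int(\det\mathbf X)^2\,\mathbf X^{-1}\mathbf W\,d\Lambda^{\otimes p}&=(\det H)\,H^{-1}D_1,\\
\frac1{q!}\int vv'\,d\Lambda^{\otimes q}&=(\det H)\,H^{-1}.
\end{aligned}\tag{A1.1}
$$
We also use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with diffuse intensity $Q$,
$$
\mathbb E\sum_{J\subset\Pi,\ |J|=r}F(J,\Pi\setminus J)=\frac1{r!}\int\mathbb EF(\{\xi_1,\dots,\xi_r\},\Pi)\,dQ^{\otimes r}.
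$$

**A Poisson model.** Fix deterministic $\theta$ and $m=(1,\bar z')'$ with $\|\theta-\theta_0\|+\|m-\mu\|\le\sqrt{\lambda/n}$. All bounds below are uniform in this pair.

Let $\Pi$ be a Poisson process whose intensity is $n$ times the law of $\xi$. Evaluate $x$, $y$ and $W$ at $\theta$. Put $t_0=\lceil n\tau^-\rceil$ and $t_1=\lceil n\overline\tau\rceil$. For $t\in[t_0,t_1]$, let $b_t$ denote any minimiser of
$$
\sum_{\Pi}(x'b-y)_+-t\,m'b. \tag{A1.2}
$$
For the actual sample, with $m=\bar X$, this is the QR problem at level $t/n$. Regularity is defined as before, with $m$ in place of $\bar X$. Set
$$
S(b)=\sum_\Pi x\,\mathbb I(y<x'b),\qquad \Psi(b)=\mathbb ES(b)/n.
$$
The following four lemmas are proved in Appendix 2.

**Lemma 1.**

*(i) Almost surely, the path $b_t$ is regular on any given interval on which the minimisers exist and are bounded. A given $t$ is almost surely not a breakpoint.*

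*(ii) For every $A$ there is an event $\mathcal E$, of probability at least $1-n^{-A}$ for large $n$, on which minimisers exist and satisfy, for $t_0\le t\le t+\ell\le t_1$,*
$$
\|b_t-\beta(t/n)\|\le C\sqrt{\lambda/n},\qquad
\|n\Psi(b_{t+\ell})-n\Psi(b_t)-\ell m\|\le C\sqrt{\lambda(\ell+\lambda)}. \tag{A1.3}
$$
*On $\mathcal E$, each time interval of length one contains at most $C\lambda^p$ jumps, each of length at most $C\lambda/n$.*

*(iii) Suppose $b^\circ,b\in\mathcal N$ satisfy (A1.3) in place of $b_t,b_{t+\ell}$. Then $b$ is within $C'\sqrt{\lambda/n}$ of $\beta((t+\ell)/n)$, and $n\,x'(b-b^\circ)\ge c\ell-C'\lambda$ on the support of $X(\theta)$.*

*(iv) For independent regressors and $0<\gamma<1$,*
$$
\mathbb E|m'v|^{-\gamma}+\mathbb E|\det\mathbf X|^{-\gamma}\le C(1-\gamma)^{-q}.
$$

Define the *explored region* $\mathcal R_u$ as the set of observations with $y\le x'b_t$ for some minimiser at some $t\in[t_0,u]$. If these minimisers fail to exist or are unbounded, let $\mathcal R_u$ be the whole space. Let $\mathcal F_u$ be generated by $\Pi\cap\mathcal R_u$. The next lemma is an instance of the Markov property for stopping sets (Zuyev, 1999).

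**Lemma 2.** *The $\sigma$-fields $\mathcal F_u$ increase, and the path up to time $u$ is $\mathcal F_u$-measurable. Given $\mathcal F_u$, the points outside $\mathcal R_u$ form a Poisson process with the original intensity.*

**Lemma 3.** *Let $S\in\mathbb Z\times\mathbb R^q$ be a constant plus the sum of the points of a finite Poisson process on $\{1\}\times\mathbb R^q$. Suppose the intensity dominates $c\ell$ times the uniform law on a fixed cube. Then there is a function $0\le\pi\le C\ell^{-p/2}$ such that*
$$
\mathbb P(S\in P)=\mathrm{vol}(P)\big\{\pi(s)+O(\ell^{-(p+1)/2})\big\}+O(e^{-c'\ell}).
$$
*This holds for every $s\in\mathbb Z\times\mathbb R^q$ and every parallelepiped $P$, contained in a ball of radius $C$ around $s$, whose edge vectors have first coordinate $\pm1$.*

Let $\varepsilon=n^{-3p}$. For integers $u$ with $n\underline\tau-1\le u<t_1$, let $\eta_u$ denote either of
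$$
\int_u^{u+1}X_J^{-1}W_J\,\mathbb I(|\det X_J|\ge\varepsilon)\,dt,\qquad
n\sum_{\text{jumps in }(u,u+1]}\frac{\Delta\Delta'}{m'\Delta}\,\mathbb I(|m'v|\ge\varepsilon).
$$
In the second expression, $v$ is formed from the $q$ observations that stay in the basis. Let $\bar\eta_u$ be, respectively, $H^{-1}D_1$ or $H^{-1}$ at level $u/n$.

Let $\eta_u^*$ be the same expression as $\eta_u$, with norms inside the integral or sum. Set both to zero if the path is not bounded and regular up to time $u+1$, or if $\eta_u^*>n^{3p+1}$. Up to a null set, this does not happen on $\mathcal E$ for large $n$.

**Lemma 4.** *We have $\|\eta_u^*\|_2\le L$ and, for integers $1\le\ell\le u-t_0$,*
$$
\big\|\mathbb E[\eta_u\mid\mathcal F_{u-\ell}]-\bar\eta_u\big\|_2\le L\,\ell^{-1/2}. \tag{A1.4}
$$
*At $t=n\tau$, with $\tau\in[\underline\tau,\overline\tau]$ fixed, $X_J^{-1}W_J$ converges in law to $G_\tau$.*

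### Proof of Theorem 1

**Step 1. The Poisson model.** We use a mixingale decomposition in the manner of McLeish (1975). Let $u$ range over $N\le nh+2$ consecutive integers whose unit intervals cover the rescaled window. Choose $j^*$ with $2^{j^*}\asymp n$ and $2^{j^*}\le u-t_0$ for all these $u$. Writing $\mathbb E_t$ for expectation given $\mathcal F_t$,
$$
\eta_u-\bar\eta_u=(\eta_u-\mathbb E_{u-1}\eta_u)+\sum_{j=0}^{j^*-1}\big(\mathbb E_{u-2^j}\eta_u-\mathbb E_{u-2^{j+1}}\eta_u\big)+\big(\mathbb E_{u-2^{j^*}}\eta_u-\bar\eta_u\big).
$$

For fixed $j$, the middle terms are martingale differences along each residue class of $u$ modulo $2^j$. By (A1.4), their $L^2$ norms are at most $L2^{-j/2}$. Apply Doob's inequality within classes and the Cauchy–Schwarz inequality across classes. The maximal partial sum then has $L^2$ norm at most $L2^{-j/2}\sqrt{2^jN}=L\sqrt N$.

The first term is treated in the same way, modulo two. The last contributes at most $NLn^{-1/2}\le L\sqrt N$. There are $O(\lambda)$ scales, so
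$$
\Big\|\max_{u'}\Big\|\sum_{u\le u'}(\eta_u-\bar\eta_u)\Big\|\Big\|_2\le L\sqrt N.
$$

Incomplete unit intervals contribute at most $2\max_u\eta_u^*+C$, whose $L^2$ norm is at most $L\sqrt N$. Replacing sums of $\bar\eta_u$ by integrals costs $O(1)$.

By Lemma 1(iv) with $\gamma=1/2$, the expected number of subsets of $\Pi$ with $|\det\mathbf X|<\varepsilon$ or $|m'v|<\varepsilon$ is $O(n^p\varepsilon^{1/2})=o(1)$. So the truncation has no effect, with probability tending to one.

Divide by $n$ and apply Markov's inequality with one more factor $\lambda$. Together with Lemma 1, this proves all conclusions of the theorem in the Poisson model. The failure probability tends to zero uniformly in $(\theta,m)$.

**Step 2. The actual sample.** By Assumption 1, upper observations lie strictly above every plane near $\beta([\tau^-,\overline\tau])$, for all $\theta$ near $\theta_0$. Adding or deleting them does not change (A1.2) near that curve. By convexity, the event that the conclusions hold for a given $(\theta,m)$ depends only on the lower observations.

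Let $N_1,N_2$ be independent Poisson variables with means $n\tau^+$ and $n(1-\tau^+)$. The sample has $j$ lower observations with probability
$$
\frac{\mathbb P(N_1=j)\,\mathbb P(N_2=n-j)}{\mathbb P(N_1+N_2=n)}\le C\,\mathbb P(N_1=j).
$$
Hence the law of the lower sample is at most $C$ times its Poisson counterpart.

Let $F(\theta,m)$ be any jointly measurable family of events determined by the lower observations. Assumption 3(ii) gives, for every $K$,
$$
\mathbb P\big(F(\widetilde\theta,\bar X)\big)\le o(1)+\mathbb P(\|\zeta_n\|>K)+C_K\sup_{\theta,m}\mathbb P_{\rm Poisson}\big(F(\theta,m)\big). \tag{A1.5}
$$
Take $F$ to be the failure event. Let $n\to\infty$ and then $K\to\infty$. $\square$

### Proof of Proposition 2

Existence follows from Theorem 1, and the formula for the mean from (A1.1). Let $F$ be a closed set of matrices. Apply (A1.5) to the event that the path is regular, stays near $\beta(\cdot)$, and has $X_J^{-1}W_J\in F$ at $t=n\tau$. By Lemma 4, for each $\delta>0$,
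$$
\limsup_n\mathbb P(\widehat G(\tau)\in F)\le\delta+C_\delta\,\mathbb P(G_\tau\in F).
$$
Taking $F$ to be the complement of a large open ball gives tightness. Taking shrinking closed neighbourhoods of a compact null set gives absolute continuity. $\square$

### Proof of Proposition 1

We use a standard bound. If a vector in $\mathbb R^d$ has bounded support and bounded density, its characteristic function satisfies $|\chi(t)|\le\exp\{-c\min(\|t\|^2,1)\}$ and $\int|\chi|^2\le C$. By Fourier inversion, a sum of $N$ independent copies has density at most $CN^{-d/2}$.

Given the lower observations, the upper ones are i.i.d. Their number is at least $cn$ with probability tending to one. In both cases $\zeta_n$ is tight, because $\dot X$ is bounded.

(b) Given the data, $\sqrt n(\widetilde\theta-\theta_0)$ has a density bounded by a constant. For each fixed $\theta\in\Theta$, the bound above applies to the sum of $\widetilde X_i(\theta)$ over the upper observations. Integrating over $\theta$ gives Assumption 3(ii).

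(a) Put $d=k+q$ and $\Phi=(\varphi,\widetilde X)$. We follow a device of Bhattacharya and Ghosh (1978). By linear independence, the partial derivatives in $\xi$ of $\Phi(\cdot,\theta_0)$, taken at some $r$ points of the ball, span $\mathbb R^d$. On a small box around this $r$-tuple, the map $\sum_{j\le r}\Phi(\xi_j,\theta)$ is therefore injective in some $d$ coordinates, with Jacobian bounded away from zero. This holds for all $\theta$ near $\theta_0$. Conditional on the box, the sum has bounded support and bounded density, uniformly in $\theta$.

Group the upper observations into blocks of $r$. Let $\Omega_n$ require that at least $cn$ blocks fall in the box, that the average Lipschitz constant of $\Phi$ is at most $C$, and that $\widehat\theta$ is near $\theta_0$. Given which blocks fall in the box, and given all other observations, $\sum_i\Phi(\xi_i,\theta)$ has density at most $Cn^{-d/2}$ whenever there are at least $cn$ such blocks.

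On $\Omega_n$, suppose $(\widehat\theta,n^{-1}\sum_i\widetilde X_i(\widehat\theta))$ is within $\delta$ of a fixed $(\theta,\bar z)$. Then $\sum_i\Phi(\xi_i,\theta)$ is within $Cn\delta$ of $(0,n\bar z)$. The conditional probability of this is at most $C(\sqrt n\,\delta)^d$. Since $\delta$ is arbitrary, Assumption 3(ii) follows. $\square$

## Appendix 2. Proofs of intermediary lemmas

### Proof of Lemma 1

(i) Since $(z,y)$ has a density, the following hold almost surely.

- No $p+1$ points lie on a plane.
- Any $p$ regressors are linearly independent, and so are $m$ and any $q$ regressors.
- No nonempty sum $\sum_{i\in I}(z_i-\bar z)$ lies in the span of $q-1$ other vectors $z_j-\bar z$.

The optimality condition is $\sum_ia_ix_i=tm$, which implies $\sum_ia_i(z_i-\bar z)=0$. As $t>p$, some $a_i$ equals one. So at least $q$ of the $a_i$ are fractional. If $p$ are fractional, the minimiser is unique.

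If exactly $q$ are fractional, then $t\,m'v=v'\sum_{a_i=1}x_i$. This occurs for finitely many $t$, and with probability zero for a given $t$. The minimisers then form a segment parallel to $v$. The segment is nondegenerate, since otherwise $p+1$ points would lie on a plane. Its endpoints with the smaller and the larger value of $m'b$ are the solutions just before and just after $t$. This proves regularity.

(ii) Apply Bernstein's inequality on a grid of mesh $1/n$, and use slabs of width $C/n$ to fill the gaps. With probability at least $1-n^{-A}$, for all $b,\tilde b\in\mathcal N$,
$$
\|S(b)-n\Psi(b)\|\le C\sqrt{\lambda n},
$$
$$
\|S(b)-S(\tilde b)-n\Psi(b)+n\Psi(\tilde b)\|\le C\big(\sqrt{\lambda n\|b-\tilde b\|}+\lambda\big). \tag{A2.1}
$$
On the same event, each slab $|y-x'b|\le r/n$ with $r\le n$ contains at most $C(r+\lambda)$ points.

The map $\Psi$ is the gradient of a convex function, and its Jacobian on $\mathcal N$ is $H(b,\theta)\succeq cI$. Also $\Psi(\beta(\tau))=\tau\mu+O(\sqrt{\lambda/n})$. Thus $\Psi$ is injective on $\mathcal N$. It has a Lipschitz inverse on a fixed convex tube around $\{\tau\mu:\tau^-\le\tau\le\tau^+\}$.

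On a sphere of radius $C\sqrt{\lambda/n}$ around $\beta(t/n)$, with $C$ large, the subgradient $S(b)-tm$ points outward. This gives existence and the first bound in (A1.3).

At a minimiser, $\|S(b_t)-tm\|\le C$. Hence (A2.1) and the Lipschitz inverse give $n\|b_{t+\ell}-b_t\|\le C(\ell+\lambda)$. Substituting this into (A2.1) gives the second bound.

During unit time, the path stays in a ball of radius $C\lambda/n$. Only $C\lambda$ observations can be interpolated from that ball. Each basis is optimal on a single interval, so there are at most $C\lambda^p$ jumps.

(iii) The first claim follows from the Lipschitz inverse. The segment from $\Psi(b^\circ)$ to $\Psi(b)$ stays within $o(1)$ of the line $\{\tau\mu\}$. Along its preimage, $x'H^{-1}m\ge c$, because $H(\tau)^{-1}\mu=\beta^{(1)}(\tau)$. Integrating the derivative of $\Psi^{-1}$ along the segment gives
$$
n\,x'(b-b^\circ)\ge c\ell-C\sqrt{\lambda(\ell+\lambda)}\ge c\ell/2-C'\lambda.
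$$

(iv) We have $|m'v|=|\det(z_1-\bar z,\dots,z_q-\bar z)|$. This is the product of the distances from each vector to the span of the preceding ones. Each distance dominates the distance to a hyperplane, which has a bounded conditional density. Each factor therefore contributes at most $C/(1-\gamma)$. The same argument applies to $|\det\mathbf X|=|\det(z_2-z_1,\dots,z_p-z_1)|$, given $z_1$. $\square$

### Proof of Lemma 2

Suppose $\mathcal R_u$ is not the whole space. The minimisers up to time $u$ then form a compact set. Adding or deleting finitely many points outside $\mathcal R_u$ leaves (A1.2) unchanged near this set. By convexity, it leaves the minimisers and $\mathcal R_u$ unchanged. This proves the first two claims.

It also shows that $\Pi\cap\mathcal R_u$ is the unique subset $J\subset\Pi$ such that $J\subset\mathcal R_u(J)$ and $(\Pi\setminus J)\cap\mathcal R_u(J)=\emptyset$. Sum over subsets with these properties and apply the Mecke formula. Given $J$, the remaining points have the law of a Poisson process conditioned to avoid the fixed set $\mathcal R_u(J)$. This is the last claim. $\square$

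### Proof of Lemma 3

Split off an independent summand $(N,\sum_{j\le N}z_j)$, where $N$ is Poisson with mean $c\ell$ and the $z_j$ are uniform on the cube. Let $\chi$ be the characteristic function of $z_1$. The event $N\le2$ has probability $O(e^{-c'\ell})$. On its complement, the Fourier transform of the summand is
$$
\phi(\alpha,t)=\sum_{j\ge3}\mathbb P(N=j)\big(e^{i\alpha}\chi(t)\big)^j,
$$
where $\alpha$ ranges over one period centred at zero.

For $\|t\|\le1$ we have $\mathbb E[1-\cos(\alpha+t'z_1)]\ge c(\alpha^2+\|t\|^2)$. Hence
$$
|\phi|\le\exp\{-c'\ell(\alpha^2+\|t\|^2)\}+Ce^{-c'\ell}.
$$
For $\|t\|>1$, $|\chi|$ is bounded away from one, so $|\phi|\le Ce^{-c'\ell}|\chi(t)|^3$. The function $(1+\|t\|)|\chi(t)|^3$ is integrable.

Let $\nu$ be counting measure times Lebesgue measure on $\mathbb Z\times\mathbb R^q$. Fourier inversion gives a density with respect to $\nu$ that is bounded by $C\ell^{-p/2}$ and has Lipschitz constant $C\ell^{-(p+1)/2}$. Convolution with the rest of $S$ preserves both bounds. Call the result $\pi$.

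It remains to check that $\nu(P)=\mathrm{vol}(P)$. Write $P$ as a union of translates of one edge. Almost every translate meets $\mathbb Z\times\mathbb R^q$ exactly once. Thus $\nu(P)$ is the measure of the projection of $P$ along that edge onto $\{0\}\times\mathbb R^q$, which equals $\mathrm{vol}(P)$. $\square$

### Proof of Lemma 4

Assume first that $\ell\ge\lambda^2$. Write $\mathcal F=\mathcal F_{u-\ell}$ and $b^\circ=b_{u-\ell}$.

**Step 1. Localisation.** Let $\mathcal G\in\mathcal F$ be the event that the path is bounded up to time $u-\ell$, that $b^\circ$ satisfies the first bound in (A1.3), and that the explored region lies below $x'b^\circ+C\lambda/n$ over the support of the regressors. By Lemma 1, $\mathcal E\subset\mathcal G$. On $\mathcal G$, define
$$
\mathcal B=\big\{b\in\mathcal N:\ \|n\Psi(b)-n\Psi(b^\circ)-\ell m\|\le C\sqrt{\lambda\ell}\big\}.
$$
This set is $\mathcal F$-measurable and lies within $C\sqrt{\lambda/n}$ of $\beta(u/n)$. Its volume satisfies
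$$
n^p\,\mathrm{vol}(\mathcal B)\le C(\lambda\ell)^{p/2}. \tag{A2.2}
$$
On $\mathcal E$, it contains every minimiser for $t\in[u,u+1]$.

By Lemma 1(iii), every plane in $\mathcal B$ is at least $c\ell/(2n)$ above $b^\circ$. Consider the slab
$$
\{z\text{ in the cube},\ \ c\ell/4<n(y-x'b^\circ)<c\ell/2\}.
$$
It is unexplored and lies below all those planes. The density $f$ is at least $c$ on it, because the curve used in the proof of Lemma 1(iii) joins $b^\circ$ to $\mathcal B$ within $\mathcal N$. By Lemma 2, Lemma 3 therefore applies to $S(b)$, given $\mathcal F$, for every $b\in\mathcal B$. Denote the corresponding function by $\pi_b$, and put
$$
\varpi(b)=n^p\det H(b,\theta)\,\pi_b(um).
$$

A jump is parallel to $v$ and has $m'\Delta>0$, so
$$
\frac{\Delta\Delta'}{m'\Delta}=\|\Delta\|\,\frac{vv'}{\|v\|\,|m'v|}. \tag{A2.3}
$$
Define $\eta_u^{\mathcal B}$ by keeping only the part of the path in $\mathcal B$. For a jump, this means replacing $\|\Delta\|$ in (A2.3) by the length of the part of its segment in $\mathcal B$. Set $\eta_u^{\mathcal B}=0$ outside $\mathcal G$.

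Then $\eta_u^{\mathcal B}=\eta_u$ on $\mathcal E$, and both are bounded by a fixed polynomial in $n$ and $|\Pi|$. Taking $A$ large gives
$$
\|\eta_u-\eta_u^{\mathcal B}\|_2+\|1-\mathbb I(\mathcal G,\ b_t\in\mathcal B)\|_2\le n^{-1},\qquad t\in[u,u+1]. \tag{A2.4}
$$
Steps 2 and 3 are carried out on $\mathcal G$.

**Step 2. Bases.** A set of $p$ points on the plane $b$ is the basis at time $t$ exactly when
$$
S(b)\in tm-\mathbf X'[0,1]^p.
$$
For $b\in\mathcal B$, these points are unexplored. Apply the Mecke formula and change variables from their $y$-values to $b$. The Jacobian is $|\det\mathbf X|$, as in the finite-sample density of Koenker and Bassett (1978). For a function $g$ of the basis,
$$
\mathbb E[g\,\mathbb I(b_t\in\mathcal B)\mid\mathcal F]=\frac{n^p}{p!}\int_{\mathcal B}\!\int g\,|\det\mathbf X|\ \mathbb P\big(S(b)\in tm-\mathbf X'[0,1]^p\mid\mathcal F\big)\,d\Lambda_{b,\theta}^{\otimes p}\,db.
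$$

The parallelepiped has volume $|\det\mathbf X|$. Suppose that $\|g\|(\det\mathbf X)^2\le C$ and that $\|g\|$ is at most a power of $n$. The exponential remainder in Lemma 3 is then negligible, since $\ell\ge\lambda^2$. Lemma 3 and (A2.2) give
$$
\mathbb E[g\,\mathbb I(b_t\in\mathcal B)\mid\mathcal F]=\int_{\mathcal B}\frac{\int g\,(\det\mathbf X)^2\,d\Lambda_{b,\theta}^{\otimes p}}{p!\,\det H(b,\theta)}\,\varpi(b)\,db+O(L\ell^{-1/2}). \tag{A2.5}
$$
Taking $g=1$ and using (A1.1) and (A2.4),
$$
\Big\|\,\mathbb I(\mathcal G)\int_{\mathcal B}\varpi\,db-1\Big\|_2\le L\ell^{-1/2}. \tag{A2.6}
$$

Now take $g=\mathbf X^{-1}\mathbf W\,\mathbb I(|\det\mathbf X|\ge\varepsilon)$. This is allowed because $(\det\mathbf X)\mathbf X^{-1}$ is bounded. By (A1.1) and Assumption 2(iii), the fraction in (A2.5) equals $\bar\eta_u+O(\sqrt{\lambda/n})$. Integrate over $t$ and use (A2.4) and (A2.6). This proves (A1.4) for the first functional.

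Next take $\ell\asymp n$, and let $g$ be a bounded continuous function of $\mathbf X^{-1}\mathbf W$. The product $g\,(\det\mathbf X)^2$ extends continuously to singular matrices. Weak continuity of $\Lambda_{b,\theta}$ then gives convergence in law to $G_\tau$.

**Step 3. Jumps.** The coefficients that interpolate $q$ given points form a line parallel to $v$. Apart from finitely many points, a coefficient $b$ on that line belongs to a jump in $(u,u+1]$ exactly when
$$
S(b)\in P:=\Big\{tm-\sum_{j\le q}a_jx_j:\ u<t\le u+1,\ 0\le a_j\le1\Big\}.
$$
This parallelepiped has volume $|m'v|$.

By (A2.3), $\eta_u^{\mathcal B}$ is a sum, over $q$-subsets, of integrals along these lines. Apply the Mecke formula and then the coarea formula. The map $b\mapsto(x_j'b)_{j\le q}$ has Jacobian $\|v\|$. We obtain
$$
\mathbb E[\eta_u^{\mathcal B}\mid\mathcal F]=\frac{n^p}{q!}\int_{\mathcal B}\!\int\frac{vv'}{|m'v|}\,\mathbb I(|m'v|\ge\varepsilon)\ \mathbb P(S(b)\in P\mid\mathcal F)\,d\Lambda_{b,\theta}^{\otimes q}\,db. \tag{A2.7}
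$$
By Lemma 3, the volume of $P$ cancels the denominator. By Lemma 1(iv), removing the indicator then changes $\int vv'\,d\Lambda_{b,\theta}^{\otimes q}$ by $O(\varepsilon^{1/2})$. So (A1.1) and (A2.2) give
$$
\mathbb E[\eta_u^{\mathcal B}\mid\mathcal F]=\int_{\mathcal B}H(b,\theta)^{-1}\varpi(b)\,db+O(L\ell^{-1/2}).
$$
On $\mathcal B$ we have $H(b,\theta)^{-1}=\bar\eta_u+O(\sqrt{\lambda/n})$. With (A2.4) and (A2.6), this proves (A1.4) for the second functional.

**Step 4. Second moments.** The contribution of $\mathcal E^c$ is negligible, because $\eta_u^*\le n^{3p+1}$.

For the first functional, use Jensen's inequality and (A2.5) with $g=\|\mathbf X^{-1}\mathbf W\|^2\,\mathbb I(|\det\mathbf X|\ge\varepsilon)$. Since $g\,(\det\mathbf X)^2$ is bounded, $\|\eta_u^*\|_2\le L$.

For the second functional, Lemma 1(ii), (A2.3) and the Cauchy–Schwarz inequality give, on $\mathcal E$,
$$
(\eta_u^*)^2\le C\lambda^{p+1}\sum_{\text{jumps in }(u,u+1]}\frac{n\|\Delta\|\,\|v\|^2}{|m'v|^2}\,\mathbb I(|m'v|\ge\varepsilon).
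$$
Repeat the computation (A2.7) with this weight, using $\pi_b\le C\ell^{-p/2}$, $f\le C$ and (A2.2). The expectation on $\mathcal E$ is at most
$$
1+L\,\mathbb E\big[|m'v|^{-1}\mathbb I(|m'v|\ge\varepsilon)\big]\le1+L\,\varepsilon^{-1/\lambda}\,\mathbb E|m'v|^{-(1-1/\lambda)}\le L.
$$
The last step uses Lemma 1(iv) and $\varepsilon^{-1/\lambda}=e^{3p}$. Thus $\|\eta_u^*\|_2\le L$ in both cases.

This bound also gives (A1.4) for $\ell<\lambda^2$, after multiplying $L$ by $\lambda$. $\square$
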